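\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[left=.8in,right=.8in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ICM}{\mathrm{ICM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{The True $p$-Values of the ICM-based $\chi^2$ Specification Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\chi^2$ specification test of Jiang and Tsyawo is a Wald test whose covariance estimator is truncated at an eigenvalue threshold $c_n$. Its tabulated $p$-value decays exponentially under fixed alternatives. This paper derives the actual null tail for linear regression and mean independence with bounded data. On the logarithmic scale, the $\chi^2$ tail at $x$ is correct for $1\ll x\ll nc_n$. For larger $x$, up to $\kappa n$, the log tail is $-\frac12\gamma\sqrt{nc_nx}$. Above $\kappa n$ the tail is exponentially small. Both constants are explicit, and $\gamma$ is finite for mean independence with a conditional variance bounded away from zero. When $\gamma$ is finite, the exact Bahadur slope is zero against every alternative with approximate slope below $\kappa$, and the recommended threshold gives true $p$-values of logarithmic order $n^{5/6}$. The quantity $\sqrt{c_n}$ is also the test's uniform detection radius over finite-dimensional families of alternatives. For bounded conditional moment restrictions with a compact parameter set, a modified statistic keeps the $\chi^2_1$ limit and the power against contiguous alternatives, and attains the largest possible exact slope against every alternative.

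\medskip
\noindent\textit{Keywords:} specification test, Bahadur slope, regularized Wald test, large deviations

\medskip
\noindent\textit{JEL classification: C12, C21, C52}
\end{abstract}

\section{Introduction}

The outcome of a specification test is usually reported as a $p$-value. One attraction of a pivotal statistic is that this number can be read from a table, however large the statistic is. It is therefore useful to know how far into the tail the table can be trusted.

Conditional moment (CM) tests are pivotal but not consistent (Newey, 1985). Integrated conditional moment (ICM) tests are consistent but not pivotal (Bierens, 1982). Jiang and Tsyawo (2022), henceforth JT, combine the two. They stack the ICM metric with a CM moment built from a user-chosen \emph{assistant} $h$, and form a Wald statistic. Its covariance matrix is singular under the null, so they discard any eigenvalue below a threshold $c_n$. The resulting statistic has a $\chi^2_1$ null limit. JT compare it with the ICM statistic through approximate Bahadur slopes, which measure how fast the \emph{tabulated} $p$-values vanish, and find that either test can be ahead. This paper asks how fast the \emph{true} $p$-value vanishes.

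We answer the question for linear regression with exogenous regressors, including mean independence, when the data, the kernel and the assistant are bounded. Theorem~\ref{thm:tail} shows that the null tail has three regimes. In the middle one, it decays at a speed set by the threshold instead of the sample size. Under a condition that holds for mean independence with conditional variance bounded below, the exact slope is zero whenever the approximate slope is below an explicit constant, and it is positive above that constant (Theorem~\ref{thm:slope}). The ICM statistic has a positive exact slope in both cases. Raising the threshold to recover the lost evidence has a price. Over finite-dimensional families of alternatives, the test has no power at some points whose distance from the null is of order $\sqrt{c_n}$ (Theorem~\ref{thm:radius}). None of this affects the asymptotic size at a fixed level.

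The loss is not a necessary cost of pivotality. For bounded, possibly nonlinear or endogenous, conditional moment restrictions with a compact parameter set, Theorem~\ref{thm:opt} gives a $\chi^2_1$ statistic that attains the Kullback--Leibler bound on exact slopes against every alternative. Its small tabulated $p$-values are valid over the whole null.

That approximate slopes can mislead has been known since Bahadur (1967). Wieand (1976) gives conditions under which they are reliable near the null, and Groeneboom and Shorack (1981) study weighted Kolmogorov--Smirnov statistics, whose exact slopes can vanish. Eigenvalue truncation is due to L\"utkepohl and Burda (1997); see also Dufour and Val\'ery (2016). Dufour, Renault and Zinde-Walsh (2013) warn that truncation can cost power and show that untruncated Wald statistics can diverge under singular nulls. Drton and Xiao (2016) derive weak limits in singular problems. We know of no earlier large deviation result for a truncated Wald statistic at a singular null.

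As for optimal tests, Otsu (2010) studies the Bahadur optimality of empirical likelihood for finitely many moments, and Tripathi and Kitamura (2003) obtain a local optimality property for conditional moments. Ram and Ramdas (2026) characterize the best slope at a given alternative for general nulls, and show that the Kullback--Leibler bound need not be attainable. The criterion in Theorem~\ref{thm:opt} is a variant of the functional empirical likelihood that Kremer et al.\ (2022) use for estimation. Its analysis borrows the duality of Honda and Takemura (2010) and the Gaussian smoothing argument of Catoni and Giulini (2017). Attaching it to a CM statistic follows the power enhancement idea of Fan, Liao and Yao (2015).

Section~\ref{sec:frame} describes the test and the geometry of its estimand. Section~\ref{sec:theory} states the results, Section~\ref{sec:num} evaluates the constants in an example, and Section~\ref{sec:concl} concludes. The proofs are in the supplementary material.

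\paragraph{Notation:} $\E_n$ is the sample mean, $\|G\|_n^2=\E_nG^2$, and $\widetilde W=W-\E W$. For an operator $\Sigma$ we write $\Sigma[f]=\ip{f}{\Sigma f}$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $\KL(Q\|P)$ is the Kullback--Leibler divergence. The positive constants $c$ and $C$ may change from line to line.

\section{The Framework}\label{sec:frame}

\subsection{The $\chi^2$-test and its slopes}

We observe $iid$ copies of $D=(Y,Z)$. The regressor vector $X$ is a function of $Z$ and contains a constant. The null hypothesis is that $\E[Y\mid Z]=X^\top\theta$ for some $\theta$. The case $X=1$ is mean independence. With least squares residuals $\widehat U_i$, a kernel $K$ and an assistant $h$, let
\[
\ell_n=\frac1{n(n-1)}\sum_{i\ne j}K(Z_i,Z_j)\widehat U_i\{h(Z_j)-\E_nh\},\qquad
q_n=\frac1{n(n-1)}\sum_{i\ne j}K(Z_i,Z_j)\widehat U_i\widehat U_j .
\]
Thus $q_n$ is the ICM statistic. JT use $\widehat\delta=(\ell_n,\,q_n-\ell_n)^\top$, with population value $\delta$ and asymptotic covariance $\Omega$. Let $\widetilde\Omega_n$ be the sample covariance of the estimated influence function, with eigenvalues $\widetilde\lambda_1\ge\widetilde\lambda_2$ and leading unit eigenvector $e_n$. Their statistic is
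\[
T_n=\begin{cases}n\,\widehat\delta^\top\widetilde\Omega_n^{-1}\widehat\delta&\text{if }\widetilde\lambda_2>c_n,\\
n\,(e_n^\top\widehat\delta)^2/\widetilde\lambda_1&\text{otherwise (the truncated case).}\end{cases}
\]
Its value on samples where these expressions are undefined plays no role below.

Under a fixed alternative with $\Omega$ nonsingular, $T_n/n$ converges to $c_T=\delta^\top\Omega^{-1}\delta$. This limit is the \emph{approximate slope} in JT's Theorem 3.3. The true $p$-values relative to a null law $P_o$ and to a null family $\mathcal P_o$ are
\[
p_n=P_o(T_n\ge x)\big|_{x=T_n},\qquad \bar p_n=\sup_{Q\in\mathcal P_o}Q(T_n\ge x)\big|_{x=T_n}.
\]
The \emph{exact slope} is the limit of $-2n^{-1}\log p_n$, or of $-2n^{-1}\log\bar p_n$. Note that $\bar p_n\ge p_n$ if $P_o\in\mathcal P_o$.

\subsection{A geometric description of the estimand}\label{sec:geom}

Fix the law of $Z$. Let $\HH_K$ be the reproducing kernel Hilbert space of $K$. Let $\HH$ be the orthogonal complement in $\HH_K$ of the functions that are almost surely linear in $X$, and let $\phi(z)$ be the projection of $K(z,\cdot)$ on $\HH$. The remaining component of $K(Z,\cdot)$ is linear in $X$, so least squares residuals annihilate it.

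Let $Q$ be a law with this marginal for $Z$, or the empirical law. Write $U_Q$ and $\phi_Q^\perp$ for the residuals from the regressions of $Y$ and $\phi(Z)$ on $X$ under $Q$. Define
\begin{align*}
m_Q&=\E_Q[U_Q\phi(Z)],&\dot m_Q&=U_Q\phi_Q^\perp-m_Q,\\
\eta_Q&=\operatorname{Cov}_Q(h(Z),\phi(Z)),&\dot\eta_Q&=(h-\E_Qh)(\phi-\E_Q\phi)-\eta_Q,
\end{align*}
and let $\Gamma_Q$ be the covariance operator of $(\dot m_Q,\dot\eta_Q)$. The population values of $\ell_n$ and $q_n$ are $\ell=\ip{m_Q}{\eta_Q}$ and $q=\ICM=\|m_Q\|^2$. Their influence functions are
\[
A=\ip{\dot m_Q}{\eta_Q}+\ip{\dot\eta_Q}{m_Q},\qquad B=2\ip{\dot m_Q}{m_Q},
\]
and $(A,B-A)^\top$ is the function $\xi_h$ of JT's Lemma 3.1. For every real $b$,
\begin{equation}\label{eq:sphere}
q-2b\ell=\|m_Q-b\eta_Q\|^2-b^2\|\eta_Q\|^2,\qquad
\E_Q(B-2bA)^2=4\Gamma_Q[(m_Q-b\eta_Q,\,-bm_Q)].
\end{equation}

Fix a null law $P_o$ with error $U$. We drop the subscript at $P_o$ and use hats for the empirical law. Since $\E[U\mid Z]=0$, we have $m=0$, and $\Gamma$ is block diagonal with first block $\Sigma=\E[U^2\phi^\perp\otimes\phi^\perp]$. Put
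\[
\omega=\Sigma[\eta],\qquad \psi(Z)=\ip{\dot\eta}{\eta},\qquad J(v)=\sup_{f\in\HH}\{2\ip fv-\Sigma[f]\}=\|\Sigma^{-1/2}v\|^2 .
\]
The two constants that govern the test are
\begin{equation}\label{eq:const}
\kappa=\frac{\|\eta\|^4}{4\E\psi^2},\qquad \gamma=\frac{\sqrt2\,J(\eta)}{\|\eta\|^2}.
\end{equation}
Both take values in $(0,\infty]$, and $\kappa$ does not depend on the distribution of the errors.

Identity \eqref{eq:sphere} explains the results. The combination $q-2b\ell$ vanishes on a sphere through the null with center $b\eta$. In the truncated case the test looks only at one such combination, with $b$ close to one, so it is blind on that sphere. In the other case it maximizes the squared $t$-ratio over $b$. At the center $m_Q=b\eta$, the combination equals $-b^2\|\eta\|^2$ and its influence function is $-2b^2\psi$. The squared ratio is therefore $\kappa$, \emph{however small $b$ is}. A null sample that imitates a tiny alternative in the direction of the assistant thus yields $T_n\approx\kappa n$, unless the threshold intervenes.

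\section{Theoretical Properties}\label{sec:theory}

\subsection{The null tail}

\begin{assumption}\label{as:bound}
$Y$, $X$ and $h(Z)$ are bounded, and $\E[XX^\top]$ is nonsingular. $K$ is a continuous positive definite kernel on a subset of a Euclidean space, with $K(z,z)\le1$.
\end{assumption}

\begin{assumption}\label{as:null}
$P_o(U=0)=0$, $\eta\ne0$ and $\dim\HH\ge2$.
\end{assumption}

\begin{assumption}\label{as:cn}
$c_n\to0$ and $nc_n\to\infty$. A threshold of the form $\widetilde\lambda_1\epsilon_n$ is also allowed, in which case $c_n$ denotes $2\omega\epsilon_n$.
\end{assumption}

\noindent The condition $\eta\neq0$ is JT's first-order non-degeneracy. Assumption~\ref{as:null} and the definition of $\HH$ make $\Sigma$ injective. Assumption~\ref{as:cn} covers every threshold JT allow, including their recommended $\widetilde\lambda_1n^{-1/3}$.

\begin{theorem}\label{thm:tail}
Suppose Assumptions \ref{as:bound}--\ref{as:cn} hold.
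\begin{enumerate}[(i)]
\item If $1\ll x_n\ll nc_n$, then $-2\log P_o(T_n\ge x_n)/x_n\to1$.
\item If $nc_n\ll x_n$ and $\limsup x_n/n<\kappa$, then
\[
\frac{-2\log P_o(T_n\ge x_n)}{\sqrt{nc_nx_n}}\to\gamma .
\]
\item If $y>\kappa$, then $P_o(T_n\ge ny)\le e^{-cn}$ for some $c>0$ and all large $n$.
\item Whether or not $\gamma$ is finite, $I(y):=\limsup_n\{-2n^{-1}\log P_o(T_n\ge ny)\}$ satisfies $I(y)=o(y)$ as $y\downarrow0$.
\end{enumerate}
\end{theorem}

The $\chi^2_1$ table corresponds to $I(y)=y$. Part (iv) shows that it is wrong at the scale $n$ even in the limit toward the null.

\begin{remark}\label{rem:gamma}
Let $\sigma^2(Z)=\E[U^2\mid Z]$. If $\E[\widetilde hX]=0$, then $\ip f\eta=\E[\widetilde h\ip f{\phi^\perp}]$, and the Cauchy--Schwarz inequality gives $J(\eta)\le\E[\widetilde h^2/\sigma^2]$. Hence $\gamma<\infty$ if $\sigma^2$ is bounded away from zero and either $X=1$ or the centered assistant is orthogonal to the regressors. It is also finite if $Z$ has finite support. In other regressions it may be infinite.
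\end{remark}

\subsection{Exact Bahadur slopes}

\begin{theorem}\label{thm:slope}
Suppose Assumptions \ref{as:bound}--\ref{as:cn} hold. Let $P$ be an alternative under which $T_n/n\to c_T\in(0,\infty)$ in probability. The following hold in $P$-probability.
\begin{enumerate}[(i)]
\item If $c_T<\kappa$, then $-2\log p_n/(n\sqrt{c_n})\to\gamma\sqrt{c_T}$. If also $\gamma<\infty$, the exact slope is zero relative to $P_o$ and to every null family containing $P_o$.
\item If $c_T>\kappa$, then $-2n^{-1}\log p_n$ is bounded away from zero.
\item Let $X=1$, and let $\mathcal P_o$ consist of all mean-independent laws with $Y\in[0,1]$. Suppose the range of $Z$ contains three points on which $h$ is not constant and $K$ has a nonsingular Gram matrix. Then $-\log\bar p_n=O_p(n\sqrt{c_n})$, whatever the value of $c_T$. Relative to the same family, the ICM statistic has $\liminf\{-2n^{-1}\log\bar p_n\}\ge\ICM/4$ at every alternative with $Y\in[0,1]$.
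\end{enumerate}
\end{theorem}

With $c_n\asymp n^{-1/3}$, case (i) gives $-\log p_n\asymp n^{5/6}$ when $\gamma<\infty$. This case is the typical one near the null. Consider a shift $ta(Z)$ of the conditional mean, with $a$ bounded and orthogonal to $X$, and with $\E[a\phi]$ not proportional to $\eta$. Then \eqref{eq:sphere} gives $c_T=O(t^2)$, which is below $\kappa$ for small $t$. By \eqref{eq:conc} below, the exact slope of the ICM statistic against this shift is at least $ct^2$.

\begin{remark}
Changing the regularization does not help. Let $\gamma<\infty$ and $0<y<\kappa$. Applied to population moments, the calculation in Section~\ref{sec:lower} produces laws $Q$ with nonsingular $\Omega$, approximate slope above $y$, and arbitrarily small $\KL(Q\|P_o)$. Holding such a law fixed in \eqref{eq:com} shows that the exact slope is zero below $\kappa$ for any statistic that, divided by $n$, converges to $\delta^\top\Omega^{-1}\delta$ whenever $\Omega$ is nonsingular. This includes vanishing ridge regularization.
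\end{remark}

\subsection{The detection radius}

Theorem~\ref{thm:slope} favors a large threshold. The next result shows what a large threshold costs. Let $P_a$ be the law of $(Y+a(Z),Z)$ when $(Y,Z)\sim P_o$.

\begin{theorem}\label{thm:radius}
Suppose Assumptions \ref{as:bound}--\ref{as:cn} hold. Let $\mathcal F$ be a finite-dimensional normed space of bounded functions of $Z$ orthogonal to $X$, with $\dim\mathcal F\ge2$. Suppose that $a\mapsto m(a)=\E[a\phi]$ is injective on $\mathcal F$ and that $\ip{m(a)}\eta$ is not identically zero.
\begin{enumerate}[(i)]
\item If $a_n\in\mathcal F$ and $\sqrt{c_n}\ll\|a_n\|\ll1$, then $T_n\to\infty$ in probability under $P_{a_n}$.
\item There are $\epsilon>0$ and $a_n\in\mathcal F$ with $\|a_n\|=\epsilon\sqrt{c_n}$ such that $T_n\overset d\to\chi_1^2$ under $P_{a_n}$.
\end{enumerate}
\end{theorem}

JT prove that every fixed direction is detected at the rate $n^{-1/4}$. The theorem shows that this rate is not uniform over directions, even in two dimensions. With the recommended threshold the uniform rate is $n^{-1/6}$. In case (i) of Theorem~\ref{thm:slope} with $\gamma<\infty$, the ratio of the true to the tabulated log $p$-value has the same order $\sqrt{c_n}$. The threshold can therefore improve one of the two only at the expense of the other.

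\subsection{A $\chi^2$-test with the optimal exact slope}

We now allow a general restriction $\E[U(D;\theta)\mid Z]=0$, where the observation $D$ lies in a Borel subset of a Euclidean space and includes $Z$. Let $\mathcal P_o$ be the family of all laws that satisfy it for some $\theta\in\Theta$.

\begin{assumption}\label{as:opt}
$\Theta$ is a compact subset of a Euclidean space, and $U(D;\theta)=Y_\theta(D)-g_\theta(Z)$ with $Y_\theta\in[0,1]$ and $g_\theta\in[\epsilon_0,1-\epsilon_0]$ for some $\epsilon_0>0$. Both $Y_\theta$ and $g_\theta$ are Lipschitz in $\theta$ in the supremum norm. For each $\theta$ and $j\in\{0,1\}$, one can choose measurably in $z$ a sample point with $Z=z$ and $Y_\theta=j$. The kernel is as in Assumption~\ref{as:bound}, and $\HH_K$ is dense in $L^1$ of every law of $Z$.
\end{assumption}

\noindent This covers the Gaussian kernel, regressions with outcomes in $[0,1]$ and, after rescaling, instrumental variable residuals with a known range. Define
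\[
L_\theta(D,u)=\log\frac{1-Y_\theta+Y_\theta e^u}{1-g_\theta+g_\theta e^u},\qquad
\Lambda_n=\inf_{\theta\in\Theta}\sup_{f\in\HH_K}\Big\{\sum_{i=1}^nL_\theta(D_i,f(Z_i))-\sqrt n\,\|f\|\Big\}.
\]
Let $S_n\ge0$ be a statistic with a $\chi^2_1$ null limit. The natural choice is the squared $t$-ratio of $\ell_n$. It needs no threshold, and it differs from $T_n$ by $o_p(1)$ under the null and contiguous alternatives. The proposed statistic is
\[
T_n^*=\max\big\{\min(S_n,2\log n),\ 2\Lambda_n-2\log n\big\}.
\]
Write $\bar p_n^*$ for its true $p$-value relative to $\mathcal P_o$. Put $m_\theta(P)=\E_P[U(D;\theta)K(Z,\cdot)]$ and $\KL_*(P)=\inf_{Q\in\mathcal P_o}\KL(P\|Q)$.

\begin{theorem}\label{thm:opt}
Suppose Assumption~\ref{as:opt} holds.
\begin{enumerate}[(i)]
\item For every $n$, $Q\in\mathcal P_o$ and $x>0$, we have $Q(\Lambda_n\ge x)\le6e^{-x}$. At any null law with $S_n\overset d\to\chi^2_1$, and under alternatives contiguous to it, $T_n^*=S_n$ with probability tending to one. For all large $n$,
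\[
\sup_{Q\in\mathcal P_o}Q(T_n^*\ge x)\le\mathbb P(\chi_1^2\ge x)\quad\text{for every }x>2\log n.
\]
\item There is a constant $C$ such that $T_n^*\to\infty$ in probability under any sequence $P_n$ with $\inf_\theta\|m_\theta(P_n)\|\ge C\sqrt{\log n/n}$.
\item For every $P\notin\mathcal P_o$, both $T_n^*/n$ and $-2n^{-1}\log\bar p_n^*$ converge almost surely to $2\KL_*(P)>0$. No statistic has a larger exact slope.
\end{enumerate}
\end{theorem}

\begin{remark}
The inner problem in $\Lambda_n$ is finite-dimensional by the representer theorem, and it is concave for binary outcomes. It is nevertheless more costly to compute than $T_n$. Replacing $\Lambda_n$ by the lower bound \eqref{eq:lb}, a function of a minimized ICM statistic, preserves (i), (ii) and a positive exact slope, but not optimality.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

We use the mean independence design of JT's supplement. Here $Z\sim\mathcal N(0,1)$, the error is independent of $Z$ and uniform with unit variance, the kernel is Gaussian, and $h(Z)=\sqrt3\,e^{-Z^2/2}$. Then
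\[
\eta(z)=e^{-z^2/3}-\tfrac{\sqrt3}2e^{-z^2/4},\qquad J(\eta)=\operatorname{Var}h(Z),\qquad \psi=\widetilde h\,\widetilde{\eta(Z)}-\|\eta\|^2 .
\]
Gaussian integration gives $\|\eta\|^2\approx0.0293$, $\omega\approx0.00373$, $\kappa\approx0.19$ and $\gamma\approx11.2$. With the recommended threshold, an alternative with $c_T<\kappa$ therefore has
\[
-2\log p_n\approx0.97\sqrt{c_T}\,n^{5/6},
\]
whereas the table reports $c_Tn$. The expressions in parts (i) and (ii) of Theorem~\ref{thm:tail} cross at $x=\gamma^2nc_n\approx0.94\,n^{2/3}$, which is about $51$ for $n=400$. These are first-order asymptotic values and not simulation results. They suggest that conventional critical values are unaffected, and that the distortion concerns very small $p$-values and efficiency comparisons.

\section{Conclusion}\label{sec:concl}

The eigenvalue threshold of the ICM-based $\chi^2$-test does not appear in its null limit or in its approximate slope. In the bounded regression setting studied here, it determines the uniform detection radius and, when $\gamma$ is finite, the rate at which true $p$-values vanish near the null. For bounded restrictions, a $\chi^2_1$ limit is nonetheless compatible with the optimal exact slope.

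Some cases are left open. Theorem~\ref{thm:tail} does not treat the transitions $x_n\asymp nc_n$ and $x_n\sim\kappa n$, and it does not identify the speed when $\gamma=\infty$. It also excludes endogenous regressors and unbounded data. In particular, JT's default exponential assistant is covered only for bounded $Z$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. \emph{Ann. Math. Statist.} 38, 303--324.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

de Acosta, A. (1992). Moderate deviations and associated Laplace approximations for sums of independent random vectors. \emph{Trans. Amer. Math. Soc.} 329, 357--375.

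Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22, 38--59.

Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Dufour, J.-M. and Val\'ery, P. (2016). Rank-robust Wald-type tests: a regularization approach. Working paper.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.

Groeneboom, P. and Shorack, G. R. (1981). Large deviations of goodness of fit statistics and linear combinations of order statistics. \emph{Ann. Probab.} 9, 971--987.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{Proc. COLT}, 67--79.

Jiang, F. and Tsyawo, E. S. (2022). A consistent ICM-based $\chi^2$ specification test. arXiv:2208.13370.

Kremer, H., Zhu, J.-J., Muandet, K. and Sch\"olkopf, B. (2022). Functional generalized empirical likelihood estimation for conditional moment restrictions. arXiv:2207.04771.

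Ledoux, M. (1992). Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28, 267--280.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

L\"utkepohl, H. and Burda, M. M. (1997). Modified Wald tests under nonregular conditions. \emph{J. Econometrics} 78, 315--332.

Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. \emph{Econometrica} 53, 1047--1070.

Otsu, T. (2010). On Bahadur efficiency of empirical likelihood. \emph{J. Econometrics} 157, 248--256.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Ann. Math. Statist.} 41, 1695--1699.

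Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.

Tripathi, G. and Kitamura, Y. (2003). Testing conditional moment restrictions. \emph{Ann. Statist.} 31, 2059--2095.

Wieand, H. S. (1976). A condition under which the Pitman and Bahadur approaches to efficiency coincide. \emph{Ann. Statist.} 4, 1003--1011.
\par}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{sec:lem} collects the tools, and Section~\ref{sec:proofs} proves the four theorems.

\section{Supporting Lemmata}\label{sec:lem}

We use two published results on $iid$ centered vectors $\zeta_i$ in a separable Hilbert space with $\|\zeta_i\|\le R$ and covariance $\Sigma$.
\begin{enumerate}[(a)]
\item $\mathbb P(\|\E_n\zeta\|\ge\epsilon)\le2\exp\{-n\epsilon^2/(2R^2)\}$ (Pinelis, 1994).
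\item If $t_n\to0$ and $nt_n^2\to\infty$, then $\E_n\zeta/t_n$ satisfies the large deviation principle with speed $nt_n^2$ and rate $J/2$, and $J$ has compact level sets (de Acosta, 1992; Ledoux, 1992).
\end{enumerate}
We also use the following consequence of the data processing inequality. For any event $E$ determined by $n$ observations,
\begin{equation}\label{eq:com}
-\log P_o(E)\le\{n\KL(Q\|P_o)+\log2\}/Q(E).
\end{equation}

Let $M$ be the fourth tensor power of $(Y,X,h(Z),\phi(Z))$, and let $\Delta_n=\|\E_nM-\E_{P_o}M\|$. The regression coefficients, $\widehat m$, $\widehat\eta$, $\widehat\Gamma$ and $\E_n\psi^2$ are Lipschitz functions of $\E_nM$ near $\E_{P_o}M$. When $\Delta_n$ is small, they are therefore within $O(\Delta_n)$ of their null values. By (a),
\begin{equation}\label{eq:conc}
P_o(\Delta_n\ge\epsilon)\le2e^{-cn\epsilon^2}.
\end{equation}
The diagonal terms omitted from the $U$-statistics are of order $1/n$. So, when $\Delta_n$ is small,
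\begin{equation}\label{eq:UV}
\ell_n=\ip{\widehat m}{\widehat\eta}+O(1/n),\qquad q_n=\|\widehat m\|^2+O(1/n).
\end{equation}
Also $\widetilde\Omega_n=\E_n[(A_i,B_i-A_i)^\top(A_i,B_i-A_i)]$, where $A_i$ and $B_i$ equal the empirical versions of $A$ and $B$ up to $O(1/n)$, uniformly in $i$. The last term absorbs the treatment of the diagonal and the choice of divisor. Define
\[
\omega_n=\E_nA_i^2,\qquad \beta_n=\frac{\E_n[A_iB_i]}{2\omega_n},\qquad V_n=\E_n(B_i-2\beta_nA_i)^2,\qquad F_n=q_n-2\beta_n\ell_n .
\]
Note that $V_n=\min_b\E_n(B_i-2bA_i)^2$. Call a deterministic sequence of samples, indexed by a subsequence of sample sizes, \emph{regular} if $\Delta_n\to0$.

\begin{lemma}\label{lem:alg}
Along a regular sequence, $\omega_n\to\omega$, $\beta_n=O(\|\widehat m\|+1/n)$, $\widetilde\lambda_1\to2\omega$, $\widetilde\lambda_2=(\frac12+o(1))V_n$, and $e_n\to(1,-1)^\top/\sqrt2$ up to sign. In the untruncated case,
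\begin{equation}\label{eq:wald}
T_n=n\ell_n^2/\omega_n+nF_n^2/V_n .
\end{equation}
Suppose also that $\widehat m/t_n\to v$, where $t_n\to0$ and $nt_n^2\to\infty$. Put $s=\ip v{\Sigma\eta}/\omega$. Then
\begin{equation}\label{eq:lim}
\frac{\ell_n}{t_n}\to\ip v\eta,\qquad \frac{V_n}{t_n^2}\to4\Sigma[v-s\eta],\qquad \frac{F_n}{t_n^2}\to\|v\|^2-2s\ip v\eta ,
\end{equation}
and in the truncated case $T_n=nt_n^2\{\ip v\eta^2/\omega+o(1)\}$.
\end{lemma}

\begin{proof}
We have $B_i=O(\|\widehat m\|+1/n)$ and $\omega_n\to\Sigma[\eta]$. Hence $\widetilde\Omega_n\to\omega(1,-1)^\top(1,-1)$. The map $(A,B)\mapsto(A,B-A)$ has determinant one, so $\det\widetilde\Omega_n=\omega_nV_n$. This gives the first group of claims. The untruncated statistic is invariant under invertible linear maps, and $A_i$ and $B_i-2\beta_nA_i$ are orthogonal in the sample. This gives \eqref{eq:wald}.

Next, $\E_n[A_iB_i]/t_n\to2\ip v{\Sigma\eta}$ and $\E_nB_i^2/t_n^2\to4\Sigma[v]$. Thus $\beta_n/t_n\to s$, and \eqref{eq:lim} follows from \eqref{eq:UV}. Finally, $e_n^\top\widehat\delta/t_n\to\sqrt2\ip v\eta$.
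\end{proof}

Since the lemma holds for every such sequence, it remains true with convergence in probability in both hypotheses and conclusions. It also shows that a threshold $\widetilde\lambda_1\epsilon_n$ equals $(1+o(1))c_n$, which is all that is used below.

\begin{lemma}\label{lem:mdp}
Let $t_n\to0$ and $nt_n^2\to\infty$. Under $P_o$, $\widehat m/t_n$ satisfies the large deviation principle in (b). Suppose that $J(v)\ge J^*$ for every regular sequence with $T_n\ge x_n$ and $\widehat m/t_n\to v$. Then
\[
\liminf\{-2\log P_o(T_n\ge x_n)/(nt_n^2)\}\ge J^*.
\]
\end{lemma}

\begin{proof}
We have
\[
\widehat m=\E_n[U\phi^\perp]-\E_n[\phi^\perp X^\top](\E_nXX^\top)^{-1}\E_n[XU].
\]
The last term is $O(\Delta_n^2)$. By \eqref{eq:conc}, it exceeds $\epsilon t_n$ with probability at most $2e^{-c\epsilon nt_n}$ for large $n$. This is negligible at the speed $nt_n^2$, so (b) gives the first claim.

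Fix $r<J^*$ and let $\mathcal B=\{J\le r\}$. There is an $\epsilon>0$ such that, for large $n$, no sample with $T_n\ge x_n$ has both $\Delta_n<\epsilon$ and $\operatorname{dist}(\widehat m/t_n,\mathcal B)<\epsilon$. Otherwise, compactness would give a regular sequence with limit $v\in\mathcal B$. Now apply \eqref{eq:conc} and the large deviation upper bound, and let $r\uparrow J^*$.
\end{proof}

The last lemma says that a null sample rarely correlates the residuals with any function in $\HH$, even after self-normalization. Write $\widehat f^\perp=\ip f{\widehat\phi^\perp}$.

\begin{lemma}\label{lem:dec}
There is a constant $C_0$ with the following property. For each $\epsilon>0$ there is a $c>0$ such that, for large $n$ and with $P_o$-probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:dec}
\big|\E_n[\widehat U\widehat f^\perp\chi]\big|\le\epsilon\|\widehat U\widehat f^\perp\|_n+C_0\|f\|/\sqrt n
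\qquad\text{for all }f\in\HH\text{ and }\chi\in\{1,\psi\}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\|f\|=1$, and put $g=\widehat f^\perp$ and $N=\|\widehat Ug\|_n$. When $\Delta_n$ is small, $g$ belongs to the fixed class $\mathcal G=\{f+b^\top X:\|f\|\le1,\ \|b\|\le C\}$. This class is uniformly bounded and has Rademacher complexity $O(n^{-1/2})$. Let $g_\tau$ denote $g$ clipped to $[-\tau,\tau]$. Let $\tau$ range over the grid $2^k/\sqrt n$, $k\ge0$, up to the first point above the uniform bound. The grid has $O(\log n)$ points.

Fix $p\in(0,1)$, and choose $u_0>0$ with $P_o(|U|\le2u_0)<p/2$. Fix $\rho\le\min(u_0,1)$. Since $\E[U\chi g_\tau]=0$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\E\sup_{\mathcal G}|\E_n[U\chi g_\tau]|\le C/\sqrt n$. Changing one observation changes the supremum by at most $C\tau/n$. We apply the bounded differences inequality with a union bound over the grid, Hoeffding's inequality, and \eqref{eq:conc}. Outside an event of exponentially small probability,
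\[
\sup_{\mathcal G}|\E_n[U\chi g_\tau]|\le C/\sqrt n+\rho\tau\ \text{ for all grid points }\tau,\qquad
\E_n1\{|U|\le2u_0\}\le p,\qquad \max_i|\widehat U_i-U_i|\le\rho .
\]

Given $g$, let $\tau$ be the smallest grid point with $\E_n1\{|g|>\tau\}\le2p$. If $\tau>n^{-1/2}$, then at least $pn$ observations have both $|g|>\tau/2$ and $|\widehat U|\ge u_0$. In either case, $\tau\le n^{-1/2}+2N/(u_0\sqrt p)$. Applying the Cauchy--Schwarz inequality to $g-g_\tau$, we obtain
\[
|\E_n[\widehat Ug\chi]|\le\|\chi\|_\infty\sqrt{2p}\,N+C/\sqrt n+(1+\|\chi\|_\infty)\rho\tau .
\]
Choosing first $p$ and then $\rho$ small proves \eqref{eq:dec}.
\end{proof}

\section{Proofs of results in the main text}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:tail}(i)}

Let $t_n^2=x_n/n$, so that $t_n^2=o(c_n)$. Consider a regular sequence with $\widehat m/t_n\to v$. By \eqref{eq:lim}, $V_n=o(c_n)$. The statistic is therefore truncated, and $T_n/x_n\to\ip v\eta^2/\omega$. Since $\ip v\eta^2\le J(v)\omega$, Lemma~\ref{lem:mdp} applies with $J^*=1$.

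Conversely, let $v=(1+\epsilon)\Sigma\eta/\sqrt\omega$. Then $J(v)=\ip v\eta^2/\omega=(1+\epsilon)^2$. By the preceding limit, there is an $\epsilon'>0$ such that, for large $n$, the conditions $\|\widehat m/t_n-v\|<\epsilon'$ and $\Delta_n<\epsilon'$ imply $T_n\ge x_n$. The large deviation lower bound and \eqref{eq:conc} give $\limsup\{-2\log P_o(T_n\ge x_n)/x_n\}\le(1+\epsilon)^2$. \qed

\subsection{Proof of Theorem \ref{thm:tail}(ii)}\label{sec:lower}

Let $t_n=(c_nx_n/n)^{1/4}$. Then $nt_n^2=\sqrt{nc_nx_n}\to\infty$, and
\begin{equation}\label{eq:scales}
c_n\ll t_n^2=O(\sqrt{c_n}),\qquad nt_n^2\ll x_n .
\end{equation}

\emph{Upper bound on the probability.} Consider a regular sequence with $\widehat m/t_n\to v$ and $T_n\ge x_n$. The truncated statistic and the first term of \eqref{eq:wald} are both $O(nt_n^2)=o(x_n)$. Hence the statistic is eventually untruncated. Using $nt_n^4=c_nx_n$, we get
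\[
V_n\ge(2-o(1))c_n,\qquad (F_n/t_n^2)^2\,c_n/V_n\ge1-o(1).
\]
The second inequality and \eqref{eq:lim} give $V_n=O(c_n)=o(t_n^2)$. Since $\Sigma$ is injective, $v=s\eta$. Then $F_n/t_n^2\to-s^2\|\eta\|^2$, and the two inequalities together give $s^4\|\eta\|^4\ge2$. Thus $J(v)=s^2J(\eta)\ge\gamma$, and Lemma~\ref{lem:mdp} applies with $J^*=\gamma$.

\emph{Lower bound on the probability.} We may assume that $J(\eta)<\infty$ and, passing to subsequences, that $x_n/n\to y\in[0,\kappa)$. For small $f\in\HH$, define a law $Q_f$ by
\[
dQ_f/dP_o=1+U\ip f{\phi^\perp}.
\]
It leaves the law of $Z$ unchanged. Since $\phi^\perp$ is orthogonal to $X$,
\begin{equation}\label{eq:tilt}
m_{Q_f}=\Sigma f,\qquad \eta_{Q_f}=\eta,\qquad 2\KL(Q_f\|P_o)=(1+o(1))\Sigma[f]\quad\text{as }\|f\|\to0 .
\end{equation}

Fix $z>2$ and put $s=z^{1/4}/\|\eta\|$. Because $y<\kappa$, we can choose $d>0$ such that
\[
V_\infty:=4d^2+zy/\kappa\in(2,z).
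\]
Because $\dim\HH\ge2$, we can choose $f_0$ such that $w=\Sigma f_0$ satisfies $\ip w{\Sigma\eta}=0$ and $\Sigma[w]=1$. Let
\[
g_n=(\Sigma+t_n^2)^{-1}\eta,\qquad f_n=st_ng_n+d\sqrt{c_n}f_0,\qquad Q_n=Q_{f_n}.
\]
Let $\lambda_k$ be the eigenvalues of $\Sigma$, and let $\eta_k$ be the coordinates of $\eta$ in the eigenbasis. Then $\Sigma[g_n]\le\sum_k\eta_k^2/\lambda_k=J(\eta)$. By dominated convergence,
\[
t_n^2\|g_n\|^2=\sum_k\frac{t_n^2\eta_k^2}{(\lambda_k+t_n^2)^2}\to0 .
\]
So $\|f_n\|\to0$, and $Q_n$ is well defined for large $n$. Moreover, $\Sigma g_n=\eta-t_n^2g_n$. Under $Q_n$ we therefore have $\Delta_n=o_p(1)$ and $\widehat\eta=\eta+O_p(n^{-1/2})$. By \eqref{eq:scales} and $nc_n\to\infty$, we also have
\[
\widehat m=st_n\widehat\eta+d\sqrt{c_n}\,w+o_p(\sqrt{c_n}).
\]
In particular $\widehat m/t_n\to s\eta$, so \eqref{eq:lim} gives $F_n/t_n^2\to-\sqrt z$.

To evaluate $V_n$, use \eqref{eq:sphere} with $b=st_n+b'\sqrt{c_n}$. Since $t_n^2/\sqrt{c_n}\to\sqrt y$,
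\[
c_n^{-1/2}(\widehat m-b\widehat\eta,\,-b\widehat m)=(dw-b'\eta,\,-s^2\sqrt y\,\eta)+o_p(1)(1+|b'|),
\]
uniformly in $b'$. The operator $\widehat\Gamma$ converges to the block diagonal operator $\Gamma$, and $\Gamma[(0,\eta)]=\E\psi^2$. Hence, in probability,
\[
V_n/c_n\to4\min_{b'}\{\Sigma[dw-b'\eta]+s^4y\,\E\psi^2\}=V_\infty .
\]
As $V_\infty>2$, the statistic is untruncated with probability tending to one. Then \eqref{eq:wald} gives $T_n/x_n\to z/V_\infty>1$. Thus $Q_n(T_n\ge x_n)\to1$.

By \eqref{eq:tilt} and \eqref{eq:scales}, $2\KL(Q_n\|P_o)\le(1+o(1))s^2t_n^2J(\eta)$. Inequality \eqref{eq:com} now yields
\[
\limsup\frac{-2\log P_o(T_n\ge x_n)}{nt_n^2}\le\frac{\sqrt z\,J(\eta)}{\|\eta\|^2}.
\]
Letting $z\downarrow2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:tail}(iii)}

By \eqref{eq:conc} and Lemma~\ref{lem:dec}, it suffices to find an $\epsilon>0$ such that, for large $n$, the condition $\Delta_n<\epsilon$ and inequality \eqref{eq:dec} imply $T_n<ny$. Suppose there is none. Then some regular sequence satisfies $T_n\ge ny$ and satisfies \eqref{eq:dec} with $\epsilon=\epsilon_n\to0$.

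Since $\widehat\delta\to0$, the statistic is eventually untruncated and $F_n^2/V_n\ge y-o(1)$. Put
\[
v_n=\tfrac12\sqrt{V_n},\qquad t=\|\widehat m\|,\qquad r=\widehat m-\beta_n\widehat\eta,\qquad G_i=\widehat U_i\widehat r^\perp_i,\qquad N=\|G\|_n .
\]
Then $v_n\gg n^{-1/2}$ because the statistic is untruncated. Also $\|r\|=O(t+1/n)$ and $\E_nG=\ip{\widehat m}r$. Uniformly in $i$,
\begin{equation}\label{eq:res}
\tfrac12(B_i-2\beta_nA_i)=G_i-\ip{\widehat m}r-\beta_n\ip{\widehat{\dot\eta}_i}{\widehat m}+O(1/n).
\end{equation}
The left side has $\|\cdot\|_n$-norm $v_n$. By \eqref{eq:dec} with $\chi=1$, we have $\ip{\widehat m}r=o(N+v_n)$. Then \eqref{eq:res} gives $N=O(v_n+t^2)$, and so
\[
F_n=-t^2+2\ip{\widehat m}r+O(1/n)=-t^2+o(t^2+v_n).
\]
Since $|F_n|\ge\sqrt y\,v_n$ eventually, it follows that $v_n=O(t^2)$. Consequently $t^2\gg n^{-1/2}$, $N=O(t^2)$, $\ip{\widehat m}r=o(t^2)$ and $F_n/t^2\to-1$.

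We next show that $\widehat m$ is close to the center of a sphere in \eqref{eq:sphere}. The sequence $r/t$ is bounded, and $\widehat\Gamma[(r/t,0)]\le N^2/t^2\to0$. Hence $\Sigma[r/t]\to0$. As $\Sigma$ is injective, $r/t\to0$ weakly. Therefore
\[
\|r\|^2=\ip{\widehat m}r-\beta_n\ip{\widehat\eta}r=o(t^2).
\]
This gives $\widehat m=\beta_n\eta+o(t)$ and $\beta_n^2\|\eta\|^2/t^2\to1$.

The right side of \eqref{eq:res} thus equals $G_i-\beta_n^2\psi(Z_i)+o(t^2)$, uniformly in $i$. By \eqref{eq:dec} with $\chi=\psi$, we have $\E_n[G\psi]=o(t^2)$. Expanding the square gives $v_n^2\ge\beta_n^4\E\psi^2-o(t^4)$. Hence
\[
\limsup F_n^2/V_n\le\|\eta\|^4/(4\E\psi^2)=\kappa<y,
\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:tail}(iv)}

If $J(\eta)<\infty$, part (ii) gives $I(y)=0$ for $0<y<\kappa$. So let $J(\eta)=\infty$, in which case $\eta$ is not an eigenvector of $\Sigma$. For $\rho>0$, put $g=(\Sigma+\rho)^{-1}\eta$ and $v=\Sigma g=\eta-\rho g$. Then $v$ is not proportional to $\eta$. As $\rho\downarrow0$, dominated convergence gives
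\[
v\to\eta,\qquad \rho\Sigma[g]=\sum_k\frac{\rho\lambda_k\eta_k^2}{(\lambda_k+\rho)^2}\to0 .
\]

Fix a small $\rho$ and consider the law $Q_{tg}$ as $t\downarrow0$. By \eqref{eq:sphere} and \eqref{eq:tilt}, $\det\Omega/t^2\to4\omega\min_b\Sigma[v-b\eta]>0$. So $\Omega$ is nonsingular for small $t$. The approximate slope is at least the squared ratio of the two quantities $q-2t\ell$ and $\{\E(B-2tA)^2\}^{1/2}$. Thus
\[
\liminf_{t\downarrow0}\frac{c_T(Q_{tg})}{t^2}\ge R:=\frac{(\|v\|^2-2\ip v\eta)^2}{4\rho^2\Sigma[g]}>0 .
\]
For small $y$, take $t^2=2y/R$. Then $Q_{tg}(T_n\ge ny)\to1$. By \eqref{eq:com} and \eqref{eq:tilt},
\[
\limsup_{y\downarrow0}\frac{I(y)}y\le\frac{2\Sigma[g]}R=\frac{8(\rho\Sigma[g])^2}{(\|v\|^2-2\ip v\eta)^2}.
\]
The right side tends to zero as $\rho\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:slope}}

With probability tending to one, $T_n$ lies between $n(c_T-\epsilon)$ and $n(c_T+\epsilon)$. The null tail is monotone, so parts (i) and (ii) follow from parts (ii) and (iii) of Theorem~\ref{thm:tail}.

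For (iii), label the three points so that $h(z_1)\ne h(z_2)$. Give them masses $(1-\epsilon)/2$, $(1-\epsilon)/2$ and $\epsilon$, and let $Y$ be an independent fair coin. This null law satisfies Assumptions~\ref{as:bound} and~\ref{as:null}, and $\gamma<\infty$ by Remark~\ref{rem:gamma}. For $X=1$ we have $\eta=\operatorname{Cov}(h(Z),K(Z,\cdot))$. As $\epsilon\downarrow0$,
\[
\eta\to\tfrac14\{h(z_1)-h(z_2)\}\{K(z_1,\cdot)-K(z_2,\cdot)\}\ne0 .
\]
At both $z_1$ and $z_2$, the product $\widetilde h\,\{K(Z,\cdot)-\E K(Z,\cdot)\}$ tends to this same limit. Hence $\E\psi^2\to0$ and $\kappa\to\infty$. Choose $\epsilon$ with $\kappa>c_T$ and apply (i).

For the ICM statistic, every law in $\mathcal P_o$ has $|U|\le1$ and $\|\widehat m\|\le\|\E_n[UK(Z,\cdot)]\|+|\E_nU|$. By (a), $Q(\|\widehat m\|\ge x)\le4e^{-nx^2/8}$ uniformly over $Q\in\mathcal P_o$. The relation $q_n=\|\widehat m\|^2+O(1/n)$ holds here for all samples, and $q_n\to\ICM$ under the alternative. The bound on the slope follows. \qed

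\subsection{Proof of Theorem \ref{thm:radius}}

Under $P_{a_n}$ with $a_n\to0$, we have $\Delta_n=o_p(1)$, $\widehat m=m(a_n)+O_p(n^{-1/2})$ and $\widehat\eta=\eta+O_p(n^{-1/2})$.

(i) Let $t_n=\|a_n\|$. Passing to subsequences, we may assume that $\widehat m/t_n\to v\ne0$ in probability. If $\ip v\eta\ne0$, Lemma~\ref{lem:alg} shows that both forms of $T_n$ are at least of order $nt_n^2\to\infty$. If $\ip v\eta=0$, then $V_n\asymp t_n^2\gg c_n$ and $F_n/t_n^2\to\|v\|^2$. The statistic is then untruncated, and \eqref{eq:wald} gives the same conclusion.

(ii) Let $e(a)$ be the leading unit eigenvector of $\Omega(P_a)$. The leading eigenvalue is simple at $a=0$, so $e(a)$ can be chosen continuously near zero with $e(0)=(1,-1)^\top/\sqrt2$. Then
\[
e(a)^\top\delta(P_a)=\sqrt2\ip{m(a)}\eta+o(\|a\|).
\]
For large $n$, this continuous function takes both signs on the connected sphere $\{\|a\|=\epsilon\sqrt{c_n}\}$. Let $a_n$ be a zero on that sphere.

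With probability tending to one, $\widetilde\lambda_2\le\E_nB_i^2\le C\epsilon^2c_n$. So the statistic is truncated if $\epsilon$ is small. We also have $e_n-e(a_n)=O_p(n^{-1/2})$ and $\delta(P_{a_n})\to0$. Therefore
\[
\sqrt n\,e_n^\top\widehat\delta=\sqrt n\,e_n^\top\{\widehat\delta-\delta(P_{a_n})\}+o_p(1)=\sqrt{2n}\,\E_n[U\ip\eta{\phi^\perp}]+o_p(1)\overset d\to\mathcal N(0,2\omega).
\]
Since $\widetilde\lambda_1\to2\omega$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:opt}}

The function $u\mapsto\log(1-y+ye^u)$ has first derivative in $[0,1]$ and second derivative in $[0,1/4]$. It follows that
\begin{equation}\label{eq:L}
L_\theta(D,0)=0,\quad \partial_uL_\theta(D,0)=U(D;\theta),\quad |\partial_uL_\theta|\le1,\quad \partial_u^2L_\theta\ge-\tfrac14 .
\end{equation}
Also $L_\theta\le\log(1/\epsilon_0)$. Moreover, $e^{L_\theta(D,u)}=1+bU(D;\theta)$, where $b=(e^u-1)/(1-g_\theta+g_\theta e^u)$. As $u$ ranges over $\mathbb R$, $b$ ranges over $(-1/(1-g_\theta),\,1/g_\theta)$.

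(i) Let $\theta$ be a true parameter under $Q$, and write $\mathcal L(f)=\sum_iL_\theta(D_i,f(Z_i))$. Given the data, let $G$ be a centered Gaussian vector with covariance $(K(Z_i,Z_j))_{i,j}$. For $k\ge1$, define
\[
\Xi_k=\E_G\exp\sum_iL_\theta\big(D_i,\sqrt{k/n}\,G_i\big).
\]
Conditioning on $Z_1,\dots,Z_n$ shows that $\E_Q\Xi_k=1$.

Fix $f\ne0$ and put $u=\sqrt n\|f\|$. Shifting $\sqrt{k/n}\,G$ by $(f(Z_i))_i$ changes its law by a Kullback--Leibler divergence of at most $u^2/(2k)$. Jensen's inequality under the shifted law, together with \eqref{eq:L}, gives
\[
\log\Xi_k\ge\mathcal L(f)-k/8-u^2/(2k).
\]
Take $k=\lceil2u\rceil$. Then $k/8+u^2/(2k)\le u/2+1/8$ and $u/2\ge(k-1)/4$. Hence
\[
e^{\mathcal L(f)-\sqrt n\|f\|}\le\Xi:=\sum_{k\ge1}e^{1/8-(k-1)/4}\,\Xi_k,\qquad \E_Q\Xi=\frac{e^{1/8}}{1-e^{-1/4}}<6 .
\]
For $x>0$, the event $\Lambda_n\ge x$ therefore implies $\Xi\ge e^x$. Markov's inequality gives the first claim.

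In particular, $\Lambda_n=O_p(1)$ under the null. If also $S_n=O_p(1)$, then $T_n^*=S_n$ with probability tending to one, and contiguity carries this over to local alternatives. For $x>2\log n$, the first claim gives
\begin{equation}\label{eq:Tstar}
\sup_{Q\in\mathcal P_o}Q(T_n^*\ge x)\le6n^{-1}e^{-x/2}.
\end{equation}
For large $n$, the left side is zero when $x>2n\log(1/\epsilon_0)$. For $1\le x\le2n\log(1/\epsilon_0)$, Mills' inequality gives $\mathbb P(\chi_1^2\ge x)\ge cn^{-1/2}e^{-x/2}$. This proves the last claim.

(ii) Let $\widehat m_\theta=\E_n[U(D;\theta)K(Z,\cdot)]$. Take $f$ of norm $\tau$ in the direction of $\widehat m_\theta$. By \eqref{eq:L}, the criterion is at least $n\tau\|\widehat m_\theta\|-n\tau^2/8-\sqrt n\,\tau$. Maximizing over $\tau\ge0$ gives
\begin{equation}\label{eq:lb}
\Lambda_n\ge2\inf_\theta\big(\sqrt n\,\|\widehat m_\theta\|-1\big)_+^2 .
\end{equation}
Apply (a) on a $(1/n)$-net of $\Theta$ and use the Lipschitz condition. With probability tending to one, $\sup_\theta\|\widehat m_\theta-m_\theta(P_n)\|\le C'\sqrt{\log n/n}$, where $C'$ does not depend on $P_n$. The claim follows with $C=C'+2$.

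(iii) We first show that, for every $\theta$,
\begin{equation}\label{eq:dual}
\sup_{f\in\HH_K}\E_PL_\theta(D,f(Z))\ge\KL_*(P).
\end{equation}
Drop $\theta$ from the notation. Let $b^*(z)$ maximize the concave function $b\mapsto\E_P[\log(1+bU)\mid Z=z]$ on $[-1/(1-g),\,1/g]$. The maximizer is unique unless $U=0$ almost surely given $Z=z$, in which case we take $b^*=0$. It is measurable in $z$.

For $\epsilon\in(0,1)$, the function $(1-\epsilon)b^*$ corresponds to a bounded measurable function $u(Z)$. By concavity, $\log\{1+(1-\epsilon)b^*U\}\ge(1-\epsilon)\log(1+b^*U)$. Since $L$ is Lipschitz in $u$ and $\HH_K$ is dense in $L^1$, the left side of \eqref{eq:dual} is at least $\E_P\log(1+b^*U)$.

Now let $\varrho(z)=\E_P[U/(1+b^*U)\mid Z=z]$. By the first-order conditions, $\varrho$ is finite, $\varrho=0$ if $b^*$ is interior, and $b^*\varrho\ge0$ if $b^*$ is an endpoint. Reweight the conditional law of $D$ given $Z=z$ by $1/(1+b^*U)$. The resulting measure has mass $1-b^*\varrho\le1$, and $U$ has integral $\varrho$ under it. If $b^*$ is an endpoint, put the missing mass $b^*\varrho$ on a sample point with $Z=z$ and $U=-1/b^*$. Such a point has $Y\in\{0,1\}$ and is provided by Assumption~\ref{as:opt}. Keeping the law of $Z$, we obtain $Q\in\mathcal P_o$ with $\KL(P\|Q)\le\E_P\log(1+b^*U)$. This proves \eqref{eq:dual}.

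Fix $\epsilon>0$. For each $\theta$, choose $f_\theta$ with $\E_PL_\theta(D,f_\theta(Z))>\KL_*(P)-\epsilon$. Since $f_\theta$ is bounded, $|L_{\theta'}(D,f_\theta(Z))-L_\theta(D,f_\theta(Z))|\le\epsilon$ for all $D$ and all $\theta'$ near $\theta$. Finitely many such neighborhoods cover $\Theta$. The strong law of large numbers then gives $\liminf\Lambda_n/n\ge\KL_*(P)-2\epsilon$ almost surely. Thus $\liminf T_n^*/n\ge2\KL_*(P)$.

If $\KL_*(P)$ were zero, Pinsker's inequality would give $\inf_\theta\|m_\theta(P)\|=0$. Compactness of $\Theta$ and density of $\HH_K$ would then imply $P\in\mathcal P_o$. So $\KL_*(P)>0$, and \eqref{eq:Tstar} gives $-2\log\bar p_n^*\ge T_n^*$ for large $n$.

Finally, the Bahadur--Raghavachari inequality (Raghavachari, 1970) states that the true $p$-value of any statistic satisfies $\limsup\{-2n^{-1}\log\bar p_n\}\le2\KL_*(P)$ almost surely. Combining the last three bounds proves both limits and the optimality claim. \qed

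\end{document}
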